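# Accountable Off-Policy Evaluation Beyond Kernels: The Curse of Horizon Is Computational

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of rigorous confidence intervals for off-policy evaluation (OPE). The kernel Bellman intervals of Feng et al. (2020) need no behavior policy and avoid the exponential dependence on the horizon $H$ that afflicts importance sampling. They assume, however, that the Q-function has small norm in a reproducing kernel Hilbert space (RKHS). We show that the exponential dependence returns, as running time, already for a single neuron whose activation is smooth, increasing and arbitrarily close to linear. For this class, $O(H^2)$ transitions determine a short valid interval, and a kernel Bellman interval finds one in time $2^{O(H)}$. We prove that every statistical query procedure needs cost $2^{\Omega(H)}$, and that any procedure at all must solve learning parity with noise in dimension $\Omega(H)$. The lower bound holds on on-policy data with known dynamics, where the sample mean already estimates the value. We also give polynomial-time intervals for short horizons and for every efficiently agnostically learnable class.

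## 1 Introduction

Before a policy is deployed on the strength of logged data, one wants a guaranteed range for its value. Intervals based on importance sampling (Thomas et al., 2015) require the behavior policy, and their length can grow exponentially with the effective horizon $H=1/(1-\gamma)$. Liu et al. (2018) call this the curse of horizon.

Feng et al. (2020) remove both drawbacks. They choose a class $\mathcal F$ that contains the Q-function, keep the members whose kernel Bellman loss is small, and report the range of values those members predict. Validity rests only on the choice of $\mathcal F$. The behavior policy affects the length of the interval but not its correctness.

Their framework allows any $\mathcal F$, but their algorithm takes an RKHS ball, where the optimization is convex. Neural networks enter only as fixed features. Could a better algorithm give the same guarantee for nonlinear classes? Showing that one particular optimization is hard would not settle this, since a valid interval might be computed in an entirely different way.

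**Main Result** We give a negative answer, with the sharp order of the exponent, for the class

$$Q(x)=\sigma(\theta^\top\phi(x)),\qquad \sigma(z)=z+\tfrac{\kappa}{\pi}\sin(\pi z),$$

where $\phi$ is a known feature map and $\kappa\in(0,\frac12]$ is any fixed number. The slope of $\sigma$ lies in $[1-\kappa,1+\kappa]$, so regression over this class is easy. Suppose we want an interval whose length is a small fixed fraction of the range of values.

- *Estimation is easy.* On on-policy data, a constant number of rewards gives a point estimate of that accuracy.
- *The data suffice.* With unlimited computation, $O(H^2)$ transitions give a valid interval of that length.
- *Certification is exponentially hard.* In the statistical query model the cost of such an interval is $2^{\Theta(H)}$, and a kernel Bellman interval attains it. A polynomial-time procedure of any kind would solve learning parity with noise (LPN) in polynomial time.

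To our knowledge, this is the first computational lower bound against all valid OPE intervals in a setting where both the statistical problem and point estimation are easy.

**Why the Horizon Matters** The neuron is a linear trend of size $H$ plus a ripple of constant size. Regression finds the trend. Transitions, however, reveal only the Bellman difference $Q-\gamma PQ$. Under slowly moving dynamics, this difference shrinks the trend to the size of the ripple. A slight tilt of the logging distribution along the ripple then conceals the trend altogether, and what remains visible is a noisy parity.

**Tractable Cases** Two positive results locate the obstruction. For short horizons, the same neurons admit polynomial-time intervals, however large their weights. For every horizon, an efficient agnostic learner for $\mathcal F$ yields an efficient interval.

## 2 Related Work

The kernel Bellman loss is due to Feng et al. (2019). The intervals of Feng et al. (2020) were tightened by Feng et al. (2021), and Jiang and Huang (2020) study related population bounds. Uehara et al. (2021) give statistical rates for general classes, given a solver for the min-max problem. Recent work reduces offline estimation and optimization to simpler oracles (Zhu et al., 2023; Ko et al., 2025; van der Laan and Kallus, 2026). It does not address whether a valid interval can be computed efficiently.

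The lower bounds of Wang et al. (2021) and Foster et al. (2022) for offline problems are statistical, whereas our problem has polynomial sample complexity. The computational lower bounds of Kane et al. (2022) and Golowich et al. (2024) concern the search for a good policy. Our instances have a single action.

The closest supervised problem is certified learning under distribution shift (Kalai and Kanade, 2021; Klivans et al., 2024), for which Chandrasekaran et al. (2025) use kernel methods. That is a one-step problem, and for our class the one-step case of OPE is easy (Proposition 5.1).

We borrow several ideas. Periodic ridge functions, and neurons with adversarial labels, are known sources of hardness (Song et al., 2021; Diakonikolas et al., 2022). Our activation is monotone and our model is exactly specified, so the hardness must come from the Bellman equation. Perturbing the design and the response by one hidden pattern follows the minimax lower bounds of Robins et al. (2009). The Fourier argument against statistical queries is that of Kearns (1998) and Blum et al. (1994). Our upper bounds adapt known tools: polynomial kernels (Shalev-Shwartz et al., 2011), monotone iterations for generalized linear models (Kakade et al., 2011), and online gradient descent (Zinkevich, 2003).

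## 3 Accountable Intervals and Their Cost

### 3.1 Preliminary

Write $x$ for a state-action pair. Rewards lie in $[-1,1]$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. The target policy and the law $\nu$ of the initial pair are known. Let $Q_*$ be the Q-function of the target policy, so $|Q_*|\le H$. We want to bound

$$\eta_*=\eta(Q_*),\qquad\text{where}\quad \eta(Q)=\mathbb E_{x_0\sim\nu}\,Q(x_0).$$

We observe $n$ independent tuples $(x_0,x,r,x')$. Here $x$ has an unknown law $\mu$, the reward and next state come from the environment, and the next action comes from the target policy. The pair $x_0\sim\nu$ is drawn independently. Write $\hat{\mathbb E}$ for the sample average and $\hat\eta(Q)=\hat{\mathbb E}Q(x_0)$. The Bellman residual is

$$\delta_Q=r+\gamma Q(x')-Q(x).$$

It satisfies $\mathbb E[\delta_{Q_*}\mid x]=0$ and $|\delta_{Q_*}|\le 2H$.

Fix a kernel $K$ with feature map $\psi$ and $\|\psi(x)\|\le1$, and a radius $R\ge1$. Let $d_*$ be the normalized discounted occupancy of the target policy. An instance is **covered** if $d_*=w_*\mu$ with $\|w_*\|_K\le R$. On-policy data, meaning $\mu=d_*$, are covered with $K\equiv1$ and $R=1$. On a covered instance, telescoping gives

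$$\eta_*=\eta(Q)+H\,\mathbb E[w_*(x)\,\delta_Q]\qquad\text{for every bounded }Q. \tag{1}$$

**Definition 3.1.** A procedure is *accountable for* $\mathcal F$ if its interval contains $\eta_*$ with probability at least $0.9$ on every instance with $Q_*\in\mathcal F$. It is *$\varepsilon$-tight* on an instance if its interval has length at most $\varepsilon H$ with probability at least $0.9$.

We ask for validity whatever $\mu$ is, and for tightness only on covered instances. Given known features with $\|\phi(x)\|\le1$ and an activation with $\sigma(0)=0$, the class of neurons is

$$\mathcal F_\sigma=\{\sigma(\theta^\top\phi):\|\theta\|\le H\}.$$

The radius $H$ matches the range of $Q_*$. Throughout, $C$ denotes an absolute constant.

### 3.2 The Variational Interval

The kernel Bellman V-statistic is $\hat L_K(Q)=\|\hat{\mathbb E}[\psi(x)\delta_Q]\|^2$. Given a class $\mathcal G$ and a slack $\zeta\ge0$, define

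$$\mathcal C=\Big\{Q\in\mathcal G:\ \hat L_K(Q)^{1/2}\le2\zeta+\tfrac{9H}{\sqrt n}\Big\},$$

$$I=\Big[\inf_{\mathcal C}\hat\eta-\zeta-\tfrac{5H}{\sqrt n},\ \ \sup_{\mathcal C}\hat\eta+\zeta+\tfrac{5H}{\sqrt n}\Big].$$

This is the construction of Feng et al. (2020), with a threshold of the order used by Feng et al. (2021) and an allowance for approximation error. When $\mathcal G$ is an RKHS ball, we call $I$ a *kernel Bellman interval*.

**Proposition 3.2.** *Suppose every member of $\mathcal F$ is uniformly within $\zeta$ of a member of $\mathcal G$. Then $I$ is accountable for $\mathcal F$. On a covered instance,*

$$|I|\le C\Big(D_0+HR\big(\zeta+\tfrac{H}{\sqrt n}+D_1\big)\Big),$$

*where $D_0=\sup_{\mathcal G}|\hat\eta(Q)-\eta(Q)|$ and $D_1=\sup_{\mathcal G}\|(\hat{\mathbb E}-\mathbb E)[\psi\,\delta_Q]\|$.*

*Proof.* We have $\mathbb E\hat L_K(Q_*)\le4H^2/n$ and $\operatorname{Var}\hat\eta(Q_*)\le H^2/n$. By Markov's inequality, with probability at least $0.9$,

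$$\hat L_K(Q_*)^{1/2}\le9H/\sqrt n\quad\text{and}\quad|\hat\eta(Q_*)-\eta_*|\le5H/\sqrt n .$$

Replacing $Q_*$ by its approximant changes these quantities by at most $2\zeta$ and $\zeta$. The approximant therefore lies in $\mathcal C$, and $\eta_*\in I$.

For the length, (1) gives $|\hat\eta(Q)-\eta_*|\le D_0+HR\,(\hat L_K(Q)^{1/2}+D_1)$ for every $Q\in\mathcal C$. ∎

### 3.3 Models of Computation

A **statistical query (SQ)** procedure with tolerance $\tau$ adaptively submits functions $g(x,r,x')\in[-1,1]$ and receives each expectation up to an error $\tau$. Its guarantees must hold for all such answers. Lower bounds in this model are unconditional.

For general procedures we use **LPN in dimension $m$**. Write $\chi_T(z)=\prod_{j\in T}z_j$. One receives independent examples $(z,y)$ with $z$ uniform on $\{\pm1\}^m$. Either $y$ is an independent fair sign, or $y=\chi_T(z)$ flipped with probability $1/8$, for an unknown set $T$. The task is to decide which case holds, with success probability at least $0.8$. The best known running time is $2^{O(m/\log m)}$ (Blum et al., 2003). We count arithmetic operations at unit cost.

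## 4 The Cost of Accountability for One Neuron

### 4.1 Upper Bounds

**Theorem 4.1.** *Let $\sigma$ be $2$-Lipschitz and $\varepsilon\in(0,1)$. Each interval below is accountable for $\mathcal F_\sigma$ and $\varepsilon$-tight on every covered instance.*

*(a) The variational interval with $\mathcal G=\mathcal F_\sigma$, once $n\ge CH^2R^2/\varepsilon^2$.*

*(b) A kernel Bellman interval with a polynomial kernel of degree $q=\lceil CHR/\varepsilon\rceil$, once $n\ge2^{Cq}$. Its running time is polynomial in $n$ and the feature dimension.*

The proof is in Appendix B. The interval in (a) requires a nonconvex optimization. The interval in (b) is a convex program, but it is exponentially large in $H$.

### 4.2 The Lower Bound

Our main result shows that this exponential cost is not an artifact of kernels.

**Theorem 4.2.** *Let $\sigma(z)=z+p(z)$, where $p$ is $\frac12$-Lipschitz, $p(0)=0$, and $p$ has period $2$ but not period $1$. There are $\varepsilon,c>0$, depending only on $\sigma$, with the following property.*

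*For every sufficiently large $H$, there are a feature map of dimension at most $H$ and an on-policy instance $M_0$ with $Q_*=0$ such that:*

*(a) No SQ procedure that is accountable for $\mathcal F_\sigma$, with at most $2^{cH}$ queries of tolerance at least $2^{-cH}$, is $\varepsilon$-tight on $M_0$.*

*(b) Suppose any procedure that is accountable for $\mathcal F_\sigma$ is $\varepsilon$-tight on $M_0$, using $n\le2^{cH}$ samples and time $t$. Then LPN in some dimension $m\ge cH$ can be solved in expected time $t+n\cdot\mathrm{poly}(H)$.*

*Both statements remain true if validity is required only on instances that have the same known transitions as $M_0$ and satisfy $\frac34\le d_*/\mu\le\frac32$.*

For the sine activation of Section 1, one may take $\varepsilon=\kappa/(9\pi)$. The theorem has three further consequences.

**Kernels are optimal here.** On the domain of Theorem 4.2, with $K\equiv1$ and fixed $\varepsilon$, the polynomial kernel of Theorem 4.1(b) has $2^{O(H)}$ explicit bounded features. The program uses the data only through the mean reward and the means of those features, and accuracy $2^{-O(H)}$ suffices. It is therefore an SQ procedure, and the SQ complexity is $2^{\Theta(H)}$.

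**Post-hoc diagnosis is equally hard.** Giving the procedure the untrusted estimates $\hat Q=0$ and $\hat w=1$ changes nothing in the proof. Both are exactly correct on $M_0$.

**Larger classes inherit the bound.** Each Q-function in the proof depends on one affine function of $x$ that takes at most $H$ values. It is therefore also a one-hidden-layer ReLU network of width at most $H$.

### 4.3 The Hard Instances

Choose $b_0$ so that

$$a=\tfrac12\big(p(b_0)-p(b_0+1)\big)>0,\qquad\text{and put}\quad \bar p=\tfrac12\big(p(b_0)+p(b_0+1)\big).$$

Then $a\le\frac14$ and $|\bar p|\le\frac12$. For $b\in b_0+2\mathbb Z$ and any integer $N$,

$$\sigma(b+N)=b+N+\bar p+a(-1)^N. \tag{2}$$

Fix an odd integer $k\ge225/a^2$. Put $m=\lfloor H/(4k)\rfloor$ and $D=2mk\le H/2$. Take $H$ large enough that $m\ge2$ and $H\ge48/a$.

**Dynamics.** There is one action. The state $x\in\{\pm1\}^D$ consists of $2m$ blocks of $k$ coordinates, and $\phi(x)=(1,x/\sqrt D)/\sqrt2$. The initial law is uniform. Each step flips one uniformly chosen coordinate; call this transition operator $P$. The uniform law is stationary, so $d_*$ is uniform. A product of $j$ distinct coordinates is an eigenfunction of $P$ with eigenvalue $1-2j/D$.

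**The on-policy instance.** In $M_0$, the law $\mu$ is uniform and rewards are independent fair signs. Thus $Q_*=0\in\mathcal F_\sigma$ and $\eta_*=0$.

**The competing Q-functions.** Let $S$ be a set of $m$ blocks, and let $N(x)$ count the entries equal to $-1$ in those blocks. Define

$$\chi=(-1)^N,\qquad u=\frac{N-D/4}{D}=-\frac1{2D}\sum_{j\in S}B_j(x),$$

where $B_j$ is the sum of block $j$. Then $|u|\le\frac14$, $Pu=(1-2/D)u$ and $P\chi=0$.

Choose $b\in b_0+2\mathbb Z$ so that $v=b+D/4+\bar p$ lies in $[aH/8,\ aH/8+2]$. Then $v/H\le a/6$. By (2),

$$Q_S:=\sigma(b+N)=v+Du+a\chi .$$

This is a neuron with $\|\theta\|^2=2(v-\bar p)^2+D^2/4\le H^2$, so $Q_S\in\mathcal F_\sigma$. Its Bellman difference is

$$Q_S-\gamma PQ_S=\ell+a\chi,\qquad \ell=\frac vH+\beta u,\qquad \beta=\frac DH+2\gamma\le\frac52. \tag{3}$$

The right side is at most $\frac1{24}+\frac58+\frac14<1$ in absolute value.

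In the instance $M_S$, rewards take values $\pm1$ with mean (3), independently of $x'$ given $x$. Hence its Q-function is $Q_S$, and its value is

$$\eta_*=v\ge aH/8 .$$

**The logging distribution.** Define

$$\Lambda(x)=\frac1{2D}\sum_{j=1}^{2m}|B_j(x)|,\qquad \mathcal E=\{\Lambda\le k^{-1/2}\}.$$

The event $\mathcal E$ does not depend on $S$. Under the uniform law, $\Lambda$ is an average of $2m$ independent variables in $[0,\frac12]$, with mean at most $1/(2\sqrt k)$. Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le e^{-4m/k}. \tag{4}$$

On $\mathcal E$ we have

$$|\ell|\le\bar\ell:=v/H+\beta\Lambda\le a/3. \tag{5}$$

The instance $M_S$ logs states from

$$\mu_S(x)=2^{-D}\big(1-\mathbf 1_{\mathcal E}\,\ell\chi/a\big).$$

This sums to one. Indeed, each term of $\ell$ involves at most one block. Negating a different block of $S$ preserves that term and $\mathcal E$, and negates $\chi$ because $k$ is odd. By (5), $d_*/\mu_S\in[\frac34,\frac32]$.

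**The cancellation.** On $\mathcal E$, the density of $(x,r)$ relative to the uniform law is

$$\Big(1-\frac{\ell\chi}{a}\Big)\big(1+r(\ell+a\chi)\big)=1+\chi F,\qquad F=-\frac\ell a+r\Big(a-\frac{\ell^2}a\Big). \tag{6}$$

The term $r\ell$, which would reveal the trend, has cancelled. Every remaining departure from $M_0$ carries the factor $\chi$.

Let $\widetilde M_S$ be the law with density (6) on $\mathcal E$ and density $1$ elsewhere, followed by $x'\sim P(\cdot\mid x)$. By (4), the law of one transition satisfies

$$\mathrm{TV}(M_S,\widetilde M_S)\le e^{-4m/k}. \tag{7}$$

The factor $F$ still depends on the hidden set $S$. The next lemma shows that the data can nevertheless be generated without knowing $S$.

**Lemma 4.3.** *There is a $\mathrm{poly}(H)$-time randomized map, not depending on $S$, that sends $\tilde z\in\{\pm1\}^{2m}$ to a transition and a number $\xi\in[-1,1]$, with the following property. Let $(\tilde z,y)$ be an example with $\tilde z$ uniform and $y\in\{\pm1\}$, and accept the transition with probability $(1+y\xi)/2$.*

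*(i) If $y$ is an independent fair sign, the accepted transition has law $M_0$.*

*(ii) If $\mathbb E[y\mid\tilde z]=\frac34\chi_S(\tilde z)$, it has law $\widetilde M_S$.*

*In both cases the acceptance probability is $\frac12$.*

Appendix A proves the lemma and derives Theorem 4.2 from it.

## 5 Tractable Cases

### 5.1 Short Horizons

Large weights and high accuracy do not by themselves cause hardness. To separate them from the horizon, in this subsection we allow $\|\theta\|\le B$ and $|r|\le B/H$ for an arbitrary $B>0$. Section 4 is the case $B=H$.

**Proposition 5.1.** *Let $\sigma$ have slopes in $[1-\kappa,1+\kappa]$, with $\kappa\le\frac12$. Suppose*

$$\alpha=(1-\kappa)-\sqrt\gamma\,(1+\kappa)>0 .$$

*There is an accountable interval, computable in time polynomial in $n$ and the feature dimension, whose length on covered instances is at most $CB\sqrt{HR/\alpha}\;n^{-1/4}$ with probability at least $0.9$.*

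### 5.2 Agnostically Learnable Classes

Let $\mathcal F$ be any class of functions bounded by $H$. An *agnostic learner with accuracy $\alpha$* receives examples $(x,y)$ from an arbitrary law with $|y|\le1$. With any prescribed confidence, it returns a function $h$ bounded by $1$ such that

$$\mathbb E[yh]\ge\sup_{Q\in\mathcal F}\mathbb E[yQ]/H-\alpha .$$

The function $Hh$ need not belong to $\mathcal F$.

**Proposition 5.2.** *There is a procedure that is accountable for $\mathcal F$ and $\varepsilon$-tight on covered instances. It uses $O(H^2R^2/\varepsilon^2)$ calls to an agnostic learner with accuracy $\varepsilon/(24HR)$, and polynomial additional time.*

Both proofs are in Appendix C. The class $\mathcal F_\sigma$ is efficiently learnable by well-specified regression (Kakade et al., 2011). So if LPN is hard, Theorem 4.2 shows that such a regression algorithm cannot replace the agnostic learner.

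## 6 Conclusion

For a nearly linear neuron, a valid interval needs only polynomially many transitions, yet computing it has SQ complexity $2^{\Theta(H)}$. Kernel Bellman intervals attain this order.

Outside the SQ model, our lower bound is conditional on LPN, and the best known LPN algorithm leaves a factor $\log H$ open in the exponent. The constants are small and have not been optimized. We do not settle the case of a single leaky ReLU, or of data consisting of complete episodes.

# Appendix

## A Proof of the Lower Bound

### A.1 Proof of Lemma 4.3

Call a block up to negation its *shape*, and let $z_j$ be the product of the entries of block $j$. Since $k$ is odd, the two blocks of a given shape have opposite products. Thus $x$ is determined by its shapes and by $z\in\{\pm1\}^{2m}$. Under the uniform law, $z$ is uniform and independent of the shapes. The numbers $|B_j|$ and the event $\mathcal E$ depend only on the shapes, while $\chi(x)=\chi_S(z)$.

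Put $s_j=-1$ for $j\in S$ and $s_j=1$ otherwise. Then

$$\ell=\frac vH-\frac{\beta}{4D}\sum_{j=1}^{2m}B_j(x)(1-s_j).$$

This is an affine function of $s$ whose coefficients do not depend on $S$. Bounding each $B_j$ by $|B_j|$ bounds the coefficients by functions of the shapes, and these bounds sum to $\bar\ell$.

Expanding (6) and using $s_j^2=1$ therefore gives

$$F=\sum_{|J|\le2}f_J(x,r)\prod_{j\in J}s_j,\qquad |f_J(x,r)|\le F_J .$$

Here $f_J$ does not depend on $S$, and $F_J$ depends only on the shapes. On $\mathcal E$, by (5) and $a\le\frac14$,

$$\sum_JF_J\le\frac{\bar\ell}a+a+\frac{\bar\ell^2}a\le\frac13+\frac{10}{9}\cdot\frac14<\frac34 .$$

So there is a probability vector $(\omega_J)$, depending only on the shapes, with $\omega_J\ge\frac43F_J$.

Let $z^J$ be $z$ with the coordinates in $J$ negated. The hidden signs can be absorbed into the parity, because $\chi_S(z)\prod_{j\in J}s_j=\chi_S(z^J)$. Hence

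$$\chi F=\sum_Jf_J(x,r)\,\chi_S(z^J). \tag{8}$$

> **Algorithm 1: From a parity example to a transition**
>
> **Input:** $\tilde z\in\{\pm1\}^{2m}$.
>
> 1. Draw uniform shapes and a fair sign $r$.
> 2. If $\mathcal E$ holds, draw $J\sim\omega$. Otherwise set $J=\emptyset$.
> 3. Set $z=\tilde z^J$. Form $x$ from $z$ and the shapes, and draw $x'\sim P(\cdot\mid x)$.
> 4. Set $\xi=4f_J(x,r)/(3\omega_J)$ on $\mathcal E$, and $\xi=0$ otherwise.
>
> **Output:** $(x,r,x')$ and $\xi$.

We have $|\xi|\le1$. The vector $z$ is uniform and independent of the shapes, $J$ and $r$. So before acceptance, the transition has law $M_0$, and on $\mathcal E$ the conditional law of $J$ given the transition is $\omega$.

In case (i), the conditional acceptance probability is $\frac12$, which proves the claim.

In case (ii), we have $\tilde z=z^J$. By (8), the acceptance probability given the transition is

$$\frac12\Big(1+\mathbf 1_{\mathcal E}\sum_J\omega_J\,\frac{4f_J}{3\omega_J}\cdot\frac34\chi_S(z^J)\Big)=\frac12\big(1+\mathbf 1_{\mathcal E}\,\chi F\big).$$

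This is half the density of $\widetilde M_S$ relative to $M_0$. ∎

### A.2 Proof of Theorem 4.2(a)

Take $\varepsilon=a/9$, so that $v>\varepsilon H$. Fix a query $g$, and run Algorithm 1 on a uniform $\tilde z$. By Lemma 4.3,

$$\mathbb E_{\widetilde M_S}g-\mathbb E_{M_0}g=\mathbb E[f(\tilde z)\chi_S(\tilde z)],\qquad f(\tilde z)=\tfrac34\,\mathbb E[g\,\xi\mid\tilde z].$$

The function $f$ is bounded by $1$ and does not depend on $S$. By Parseval's identity, this difference exceeds $\tau/2$ in absolute value for at most $4/\tau^2$ sets $S$.

Suppose $\tau\ge4e^{-4m/k}$. By (7), replacing $\widetilde M_S$ by $M_S$ changes the expectation by at most $\tau/2$. Thus the exact $M_0$ answer is admissible for $M_S$, for all but $4/\tau^2$ sets.

Run a procedure with $T$ queries against the exact $M_0$ answers, and call its output $I_0$. For $M_S$, use the oracle that returns the $M_0$ answer whenever it is admissible, and the exact answer otherwise. For each value of the procedure's internal randomness, the two runs coincide for all but $4T/\tau^2$ sets.

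There are $\binom{2m}m\ge2^m$ sets, and every $M_S$ has value $v$. Averaging the validity guarantee over $S$ gives

$$\mathbb P(v\in I_0)\ge0.9-\frac{4T}{\tau^22^m}.$$

Since $k$ is fixed and $m=\Theta(H)$, we can choose $c>0$ so that $T,1/\tau\le2^{cH}$ implies both $\tau\ge4e^{-4m/k}$ and $4T/(\tau^22^m)\le0.1$ for large $H$.

Validity on $M_0$ gives $\mathbb P(0\in I_0)\ge0.9$. Hence $|I_0|\ge v>\varepsilon H$ with probability at least $0.7$, and the procedure is not $\varepsilon$-tight. ∎

### A.3 Proof of Theorem 4.2(b)

We first arrange that the hidden set has exactly $m$ elements. Given an LPN example $(z,y)$ in dimension $m$, draw a uniform $z'\in\{\pm1\}^m$ and form

$$\Big((z\odot z',\,z'),\ \ y\prod_jz'_j\Big),$$

where $\odot$ is the coordinatewise product. The new input is uniform on $\{\pm1\}^{2m}$. Fair labels remain fair. A noisy parity on $T$ becomes a noisy parity on

$$S=T\cup\{m+j:j\in[m]\setminus T\},$$

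which has size $m$. The correlation of the label with the parity remains $1-2\cdot\frac18=\frac34$.

Apply Lemma 4.3 until $n$ transitions are accepted, which takes $2n$ examples in expectation. Append independent uniform initial states and run the procedure. Declare "fair labels" exactly when its interval contains $0$ and has length at most $\varepsilon H$.

With fair labels, the data come from $M_0$. Validity and tightness make the declaration correct with probability at least $0.8$.

With parity labels, (7) shows that the data are within total variation $ne^{-4m/k}$ of a sample from $M_S$. This is at most $0.1$ when $n\le2^{cH}$, after decreasing $c$ if necessary. The interval then contains $v>\varepsilon H$ with probability at least $0.8$, and in that event we do not declare fair labels.

Both parts use validity only on $M_0$ and the instances $M_S$. This proves the last sentence of the theorem. ∎

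## B Proof of Theorem 4.1

We bound $D_0$ and $D_1$ in expectation, then apply Markov's inequality and Proposition 3.2.

**(a)** Take $\zeta=0$. The unit ball of $K$ has Rademacher complexity at most $n^{-1/2}$. By the contraction principle, $\mathcal F_\sigma/H$ has Rademacher complexity at most $Cn^{-1/2}$.

Both classes are bounded by $2$. The identity $4fg=(f+g)^2-(f-g)^2$ and a second contraction give the same order for their products, whether the neuron is evaluated at $x$ or at $x'$. Symmetrization yields $\mathbb ED_0+\mathbb ED_1\le CH/\sqrt n$. Thus $|I|\le CH^2R/\sqrt n$ with probability at least $0.9$.

**(b)** The function $t\mapsto\sigma(Ht)/H$ is $2$-Lipschitz on $[-1,1]$. By Jackson's theorem, it is uniformly within $C/q$ of a polynomial $\sum_{j\le q}c_jt^j$, which is then bounded by a constant on $[-1,1]$.

The Chebyshev coefficients of this polynomial are bounded by a constant. By the three-term recurrence, the monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. Hence $\sum_j|c_j|\le C3^q$.

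Use the kernel

$$K_0(x,\bar x)=\frac1{q+1}\sum_{j=0}^q\big(\phi(x)^\top\phi(\bar x)\big)^j,$$

whose feature map $\psi_0$ has norm at most $1$. For $\|\theta\|\le H$, the function $H\sum_jc_j(\theta^\top\phi/H)^j$ has RKHS norm at most $\rho=CH\sqrt{q+1}\,3^q$. Let $\mathcal G$ be the ball of radius $\rho$, and let $\zeta=CH/q$.

Computing second moments of the sample means of $\psi_0(x_0)$, $r\psi(x)$ and $\psi(x)\otimes(\gamma\psi_0(x')-\psi_0(x))$ gives

$$\mathbb ED_0\le\rho/\sqrt n,\qquad \mathbb ED_1\le(1+2\rho)/\sqrt n .$$

With probability at least $0.9$, therefore,

$$|I|\le CHR\Big(\frac Hq+\frac{H+\rho}{\sqrt n}\Big).$$

This is at most $\varepsilon H$ for the stated $q$ and $n$. By the representer theorem, each endpoint is a convex quadratically constrained program in at most $3n$ variables. ∎

## C Proofs for the Tractable Cases

We use the standard bound for projected online gradient descent. On a Hilbert ball of radius $\rho$, with linear losses of norm at most $G$, start at zero and use step size $\rho/(G\sqrt T)$. The average regret over $T$ rounds is then at most $\rho G/\sqrt T$ (Zinkevich, 2003).

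### C.1 Proof of Proposition 5.1

Divide rewards and values by $B$. The neurons become $Q_\vartheta=\sigma(B\vartheta^\top\phi)/B$ with $\|\vartheta\|\le1$, and their slopes are unchanged. Now $|Q_*|\le1$, $|\delta_{Q_*}|\le2$ and $|\delta_{Q_\vartheta}|\le4$. Write $\phi,\phi',\phi_0$ for the features of $x,x',x_0$.

**Balancing second moments.** Choose $\hat w$ to minimize the Frobenius norm of

$$M(w)=\hat{\mathbb E}\big[w(x)(\phi\phi^\top-\gamma\phi'\phi'^\top)-(1-\gamma)\phi_0\phi_0^\top\big],$$

subject to $\|w\|_K\le R$ and $w(x_i)\ge0$ for all $i$. This is a convex program. Let $e=\|M(\hat w)\|_F$, an observable number.

On a covered instance, $w_*$ is feasible and $M(w_*)$ is an average of independent centered matrices of norm at most $3R$. Hence $e\le CR/\sqrt n$ with probability at least $0.9$.

**Locating the parameter.** Define $G(\vartheta)=-\hat{\mathbb E}[\hat w(x)\,\phi\,\delta_{Q_\vartheta}]$, so $\|G\|\le4R$. Run $n$ steps of projected online gradient descent on the unit ball, using $G(\vartheta_t)$ as the gradient. If $Q_*=Q_{\vartheta_*}$, the regret bound gives

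$$\frac1n\sum_t\langle\vartheta_t-\vartheta_*,G(\vartheta_t)\rangle\le\frac{4R}{\sqrt n}.$$

With probability at least $0.9$, Markov's inequality gives both

$$\|G(\vartheta_*)\|\le R\,\big\|\hat{\mathbb E}[\psi\otimes\phi\;\delta_{Q_*}]\big\|\le\frac{9R}{\sqrt n}\qquad\text{and}\qquad|\hat\eta(Q_*)-\eta_*|\le\frac5{\sqrt n}.$$

For $\Delta=\vartheta-\vartheta_*$, put

$$A=\hat{\mathbb E}[\hat w(\Delta^\top\phi)^2],\qquad A'=\hat{\mathbb E}[\hat w(\Delta^\top\phi')^2],\qquad A_0=\hat{\mathbb E}[(\Delta^\top\phi_0)^2].$$

Since $\|\Delta\|\le2$, the definition of $e$ gives $\gamma A'+(1-\gamma)A_0\le A+4e$. The slope bounds and Cauchy–Schwarz give

$$\langle\Delta,G(\vartheta)-G(\vartheta_*)\rangle\ge(1-\kappa)A-\gamma(1+\kappa)\sqrt{AA'}\ge\alpha A-3e .$$

The last step uses $\gamma\sqrt{AA'}\le\sqrt\gamma\,(A+\gamma A')/2$.

Thus the average of $A$ over the iterates is at most $(22R/\sqrt n+3e)/\alpha$. By convexity, the averaged iterate $\bar\vartheta$ satisfies $A_0\le H(22R/\sqrt n+7e)/\alpha$. Since $\sigma$ is $\frac32$-Lipschitz, the interval

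$$\hat\eta(Q_{\bar\vartheta})\ \pm\ \Big(\tfrac32\sqrt{H(22R/\sqrt n+7e)/\alpha}+\tfrac5{\sqrt n}\Big)$$

contains $\eta_*$. This did not use coverage. On covered instances, the bound on $e$ gives the stated length after multiplying by $B$. ∎

### C.2 Proof of Proposition 5.2

For $\|w\|_K\le R$, define $L(w,Q)=\eta(Q)+H\,\mathbb E[w\delta_Q]$. We always have $L(w,Q_*)=\eta_*$. On a covered instance, (1) also gives $L(w_*,Q)=\eta_*$ for every bounded $Q$, including functions outside $\mathcal F$.

From a fresh tuple, generate an example $(\tilde x,y)$ by choosing uniformly among

$$\big(x_0,\ 1/(HR)\big),\qquad\big(x',\ \gamma w(x)/R\big),\qquad\big(x,\ -w(x)/R\big).$$

The part of $L(w,Q)$ that depends on $Q$ equals $3HR\,\mathbb E[yQ(\tilde x)]$.

Run $T=\lceil CH^2R^2/\varepsilon^2\rceil$ rounds. In round $t$, call the learner on examples generated with $w_t$, with failure probability $1/(50T)$, and multiply its output by $H$ to obtain $Q_t$. If the call succeeds and $Q_*\in\mathcal F$, then

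$$L(w_t,Q_t)\ge L(w_t,Q_*)-\varepsilon H/8=\eta_*-\varepsilon H/8 .$$

Draw one further tuple and set $\hat L_t(w)=Q_t(x_0)+Hw(x)\delta_{Q_t}$. Update $w_t$ by projected online gradient descent on these affine losses. They are bounded by $3H^2R$, and their gradients have norm at most $2H^2$. Let

$$U=\frac1T\sum_t\hat L_t(w_t).$$

Azuma's inequality and a union bound over the calls give $U\ge\eta_*-\varepsilon H/4$ with probability at least $0.95$. Hence $U+\varepsilon H/4$ is a valid upper endpoint.

On a covered instance, the regret bound gives

$$U\le\frac1T\sum_t\hat L_t(w_*)+\frac{2H^2R}{\sqrt T}.$$

Each $\hat L_t(w_*)$ has conditional mean $\eta_*$. By Azuma's inequality again, $U\le\eta_*+\varepsilon H/4$ with probability at least $0.95$, so the endpoint is at most $\eta_*+\varepsilon H/2$.

For the lower endpoint, negate the rewards and the class. Negating labels and outputs turns the learner for $\mathcal F$ into one for $-\mathcal F$. A union bound over the two endpoints completes the proof. ∎
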